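\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,natbib,amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\vep}{\varepsilon}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Minimax optimal nonparametric data segmentation via joint characteristic functions at all lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in the serial dependence of a time series may be visible only at a lag that is not known in advance.
The NP-MOJO procedure of McGonigle and Cho searches a fixed set of lags, and is known to detect changes of discrepancy $d$ when their spacing is much larger than $d^{-2}\log n$.
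We propose an extension that adapts to the lag and to the size of each change, and we determine the minimax spacing and localisation rates for this problem.
When dependence decays like $\exp(-cm^\gamma)$ with $\gamma\le1$, the critical spacing is $d^{-1}\{\log(e+nd)+\log\log n\}+(\log n)^{1/\gamma}$, where the iterated logarithm is the cost of the unknown lag.
We also find the critical spacing for every summable polynomial rate of decay.
In both cases each change point is located with error $O_P(1/d)$, so the unknown lag has no effect on the rate of localisation.
No mixing or continuity condition is used.
We further sharpen the guarantee for the original procedure.
\end{abstract}

\section{Introduction}

The detection of change points goes back at least to \cite{page}.
For shifts in the mean of independent sub-Gaussian data, the limits of what can be achieved are well understood.
Changes of squared size $d$ and spacing $\Delta$ can be detected once $\Delta d$ exceeds a multiple of $\log(n/\Delta)$, and each can then be located with error of order $1/d$; see \cite{verzelen}, and \cite{chokirch} for extensions to dependent noise.

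Less is known when the type of change is left unspecified and the data are dependent.
Energy and kernel methods are analysed under independence by \cite{matteson} and \cite{garreau}, and under $m$-dependence by \cite{jia}.
\cite{padilla} treat changes in a smooth marginal density under mixing.
\cite{kutta} study mean changes in Banach spaces, and localise them to within $(\log n)^{1+c}$ times the inverse squared jump under a H\"olderian invariance principle, with $c=0$ for Gaussian noise.
\cite{cai} obtain a rate of the same form from moving sums of empirical characteristic functions, assuming geometrically decaying dependence and a spacing that is polynomial in $n$.
The last two papers allow features that we do not consider, namely infinite or growing dimension and non-stationarity within segments, and they measure the jump in other norms.
The guarantees in all of these works concern the marginal distribution.

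The closest work is \cite{mojo}, whose NP-MOJO procedure compares the joint characteristic functions of $(X_t,X_{t+\ell})$ over adjacent windows of length $G$, and so can detect changes in non-linear serial dependence.
Their main theorem takes a fixed lag $\ell$, stretched exponential decay of dependence and a mixing condition.
It requires the discrepancy $d$ to satisfy $Gd^2/\log n\to\infty$, and bounds the localisation error by $d^{-1}\sqrt{G\log n}$.
They extend this to a fixed finite set of lags, and improve the error to $d^{-2}\log n$ for independent data.

We first show that NP-MOJO itself, with a lower threshold, detects changes once $Gd/\log(n/G)\to\infty$ and locates each with error $O_P(1/d)$, provided that $G$ exceeds a power of $\log n$ (Theorem~\ref{thm:single}).
Our main result, Theorem~\ref{thm:main}, concerns an extension for which $d$ may be taken to be the supremum of the discrepancy over \emph{all} lags.
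It imposes a separate spacing condition on each change point and covers every summable polynomial rate of dependence.
Theorem~\ref{thm:lower} gives matching lower bounds for both the spacing and the localisation error.
As far as we are aware, the minimax rates for changes at an unknown lag were not previously known in this nonparametric model.

Several ingredients are borrowed.
Limiting the influence of each block of data is the median-of-means principle \citep{nemirovski}, which is applied to kernel embeddings by \cite{lerasle} and to change point testing by \cite{li}.
Giving priority to short significant intervals follows \cite{baranowski} and \cite{pilliat}, and telescoping $m$-dependent approximations are standard \citep{liu}.
The main additional steps are a covering argument that counts unreliable blocks without logarithmic loss, and a weighting of the lags that keeps the cost of searching over them out of the localisation error.

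\section{Model and measure of discrepancy}

We adopt the model of \cite{mojo}.
Let $\vep_t$, $t\in\mathbb Z$, be i.i.d.\ random elements and let $0=\theta_0<\theta_1<\dots<\theta_{q+1}=n$.
The observations take values in $\mathbb R^p$, with $p$ fixed, and satisfy
\begin{equation}\label{eq:model}
X_t=X_t^{(j)}=g^{(j)}(\dots,\vep_{t-1},\vep_t)\qquad\text{for }\theta_j<t\le\theta_{j+1}.
\end{equation}
We call $(\theta_j,\theta_{j+1}]$ segment $j$ and write $\Delta_j=\min(\theta_j-\theta_{j-1},\theta_{j+1}-\theta_j)$.
The number $q$, the locations $\theta_j$ and the functions $g^{(j)}$ may depend on $n$.

Let $\phi^{(j)}_\ell$ be the characteristic function of $(X^{(j)}_t,X^{(j)}_{t+\ell})$.
For a weight function $w$, the size of the $j$-th change at lag $\ell$ and over all lags is
\begin{equation}\label{eq:d}
d^{(j)}_\ell=\int_{\mathbb R^{2p}}\big|\phi^{(j)}_\ell(z)-\phi^{(j-1)}_\ell(z)\big|^2w(z)\,dz,
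\qquad d^{(j)}=\sup_{\ell\ge0}d^{(j)}_\ell .
\end{equation}
Write $\|Y\|_2=(\E\|Y\|^2)^{1/2}$ and $X_t^{[m]}=\E(X_t\mid\vep_{t-m+1},\dots,\vep_t)$, with $X_t^{[0]}=\E X_t$.

\begin{assumption}\label{as:dep}
Each $X_t$ is square integrable, and $\|X_t-X_t^{[m]}\|_2\le C_X\tau(m)$ for all $t$ and all integers $m\ge0$, where either
\[
\text{(E)}\quad\tau(m)=\exp(-C_Fm^\gamma),\ \ C_F>0,\ \gamma\in(0,1],
\qquad\text{or}\qquad
\text{(P)}\quad\tau(m)=(1+m)^{-a},\ \ a>1 .
\]
\end{assumption}

\begin{assumption}\label{as:ker}
The weight $w$ is a probability density that is positive almost everywhere.
The kernel $h(x,y)=\int\cos\langle z,x-y\rangle\,w(z)\,dz$ satisfies $1-h(x,y)\le C_h\|x-y\|^{2\kappa}$ for some $\kappa\in(0,1]$, with $\kappa=1$ under (P).
\end{assumption}

\begin{remark}\label{rem:compare}
Let $\vartheta_s$ be the functional dependence measure of \cite{wu}, that is, the largest $L_2$ change in a given coordinate of $X_t$ when $\vep_{t-s}$ is resampled.
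\cite{mojo} assume $\sum_{s\ge m}\vartheta_s\le C_X\exp(-C_Fm^{\gamma_1})$ with $\gamma_1\in(0,2)$.
The corresponding coordinate of $X_t^{[s+1]}-X_t^{[s]}$ has norm at most $\vartheta_s$, so their condition implies (E) with $\gamma=\min(\gamma_1,1)$.
Their Lipschitz condition on $h$ gives $\kappa=1/2$.
Any $w$ with finite second moments gives $\kappa=1$, and this includes their kernels $h_1$ and $h_2$.
\end{remark}

Throughout, $c$ and $C$ are positive constants that may change from line to line.
They depend only on $p$, $w$, the constants in the two assumptions and any quantities declared fixed in the statement at hand.
Although the supremum in \eqref{eq:d} runs over infinitely many lags, it is nearly attained at a moderate one.

\begin{lemma}\label{lem:lag}
Under Assumptions~\ref{as:dep} and~\ref{as:ker}, $(d^{(j)})^{1/2}\le\max_{\ell\le L}(d^{(j)}_\ell)^{1/2}+C\tau(L)^\kappa$ for every integer $L\ge0$.
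\end{lemma}

We regard the complex space $L_2(w)$ as a real Hilbert space and put $\varphi(y)=\exp(\mathrm i\langle\cdot,y\rangle)$ and $Z_{t,\ell}=\varphi(X_t,X_{t+\ell})$.
Then $\langle\varphi(x),\varphi(y)\rangle=h(x,y)$ and $\|Z_{t,\ell}\|=1$.
Also $\E Z_{t,\ell}=\phi^{(j)}_\ell$ whenever $t$ and $t+\ell$ both lie in segment $j$.

\section{Methodology}

\subsection{NP-MOJO at a single lag}

For $G\le k\le n-G$, the detector of \cite{mojo} can be written as
\[
T_\ell(G,k)=\frac{\|W_k\|^2}{(G-\ell)^2},\qquad
W_k=\sum_{t=k+1}^{k+G-\ell}Z_{t,\ell}-\sum_{t=k-G+1}^{k-\ell}Z_{t,\ell}.
\]
Following \cite{eichinger}, they declare $k$ a change point if $T_\ell(G,k)$ exceeds a threshold $\zeta$ and $k$ maximises the detector among all points within distance $\eta G$.
We break ties in favour of the leftmost point.
Let $\wh\Theta_\ell$ be the resulting set and let $\mc I_\ell=\{j:d^{(j)}_\ell>0\}$.

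\begin{theorem}\label{thm:single}
Let Assumption~\ref{as:dep}\,(E) and Assumption~\ref{as:ker} hold.
Fix $\ell\ge0$, $\eta\in(0,1)$ and $\nu>1$ with $\nu\ge1/\gamma$.
Suppose that $G\to\infty$, that all segments have length at least $2G$, and that $\lambda_n\to\infty$ with $\lambda_n\ge\log(n/G)$.
There exist constants $c_\zeta$ and $c_0$ with the following property. If
\begin{equation}\label{eq:zeta}
c_\zeta\Big(\frac{\lambda_n}{G}+\frac{\lambda_n^{2\nu}}{G^2}\Big)\le\zeta\le c_\zeta^{-1}\min_{j\in\mc I_\ell}d^{(j)}_\ell ,
\end{equation}
then on an event $\mc E_{\ell,n}$ of probability tending to one, $\wh\Theta_\ell$ consists of exactly one estimator $\wh\theta_j$ for each $j\in\mc I_\ell$, and for all $x\ge1$,
\[
\p\bigg(\mc E_{\ell,n},\ |\wh\theta_j-\theta_j|>c_0\Big\{\frac{x}{d^{(j)}_\ell}+\frac{x^\nu}{(d^{(j)}_\ell)^{1/2}}\Big\}\bigg)\le e^{-x}.
\]
\end{theorem}

The tail bound in Step~1 of the proof of Theorem~1 of \cite{mojo} vanishes only if $G\gtrsim(\log n)^{2/\gamma_1}$, and we read this as one of their hypotheses.
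Taking $\nu=1/2+1/\gamma_1$ and $\lambda_n\le\log n$, the left side of \eqref{eq:zeta} is then of order $\lambda_n/G$.
Their threshold is therefore admissible, and $x=2\log n$ recovers their conclusion.
A threshold of order $\lambda_n/G$ reduces the required signal from $\sqrt{\log(n)/G}$ to $\lambda_n/G$.
With either threshold, $d^{(j)}_\ell|\wh\theta_j-\theta_j|=O_P(1)$.

\subsection{All-lag extension of NP-MOJO}\label{sec:proc}

The spacing required for a change of size $d$ will turn out to be
\begin{equation}\label{eq:Lambda}
\Lambda_n(d)=
\begin{cases}
d^{-1}\{\log(e+nd)+\log\log n\}+(\log n)^{1/\gamma}&\text{under (E)},\\[2pt]
d^{-1}\log n+(d^{-1}n\log n)^{1/(2a+1)}&\text{under (P)}.
\end{cases}
\end{equation}
The procedure has tuning parameters $K,A\ge1$.
For each power of two $b$ with $4\le b\le n$, put
\[
\rho_b=K/\sqrt b,\qquad m_b=\lceil A\Lambda_n(1/b)/b\rceil,\qquad G_b=bm_b .
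\]
At scale $b$ we use the lags $0\le\ell\le L_b$, where $L_b=\lfloor\min\{\sqrt b,(\log b)^{2/\gamma}\}\rfloor$ under (E) and $L_b=\lfloor\sqrt b\rfloor$ under (P).
\emph{Block} $i$ is the interval $((i-1)b,ib]$.
\emph{Window} $u$ is the interval $((u-1)G_b,uG_b]$, which consists of $m_b$ blocks.
Suppressing $b$ in the notation, define block means, clipped distances and window contrasts by
\begin{gather*}
\bar Z_{i,\ell}=\frac1{b-\ell}\sum_{t=(i-1)b+1}^{ib-\ell}Z_{t,\ell},\qquad
D_\ell(i,i')=\min\big\{\rho_b^{-1}\|\bar Z_{i,\ell}-\bar Z_{i',\ell}\|,\,20\big\},\\
M_\ell(u,u')=\frac1{m_b}\sum_{i=1}^{m_b}D_\ell\big((u-1)m_b+i,\,(u'-1)m_b+i\big).
\end{gather*}
\emph{All-lag NP-MOJO} consists of the following steps.

\begin{enumerate}[label=Step~\arabic*.,leftmargin=*]
\item For each $b$ and each integer $4\le u\le n/G_b-3$, flag $(b,u)$ if $\max_{\ell\le L_b}M_\ell(u-1,u+1)>16$.
Attach to it the interval $J(b,u)=((u-2)G_b,(u+1)G_b]$.
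\item Visit the flagged pairs in increasing order of $b$, and then of $u$.
Keep a pair if its interval is disjoint from the intervals of all pairs kept so far.
\item For each kept pair, give lag $\ell\le L_b$ the weight $\omega_\ell=\{M_\ell(u-3,u+3)-9\}_+$.
Label each block $i$ in $J(b,u)$ by $s_{i,\ell}=1$ if the average of $D_\ell(i,\cdot)$ over window $u-3$ is smaller than its average over window $u+3$, and by $s_{i,\ell}=-1$ otherwise.
\item For each kept pair, report the estimator $b\,\wh\imath$, where $\wh\imath$ is the smallest maximiser of
\[
\sum_{(u-2)m_b<i'\le i}\ \sum_{\ell\le L_b}\omega_\ell s_{i',\ell}\qquad\text{over }(u-2)m_b\le i\le(u+1)m_b .
\]
\end{enumerate}
The weights in Step~3 come from data that are separated from $J(b,u)$.
They are therefore almost independent of the noise near the change point.
We denote the ordered output by $\wh\theta_1,\dots,\wh\theta_{\wh q}$.

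\subsection{Theoretical properties}

The rate for locating $q$ change points simultaneously is
\[
R_q(d)=\frac{\log(1+q)}{d}+
\begin{cases}\{\log(1+q)\}^{1/\gamma}&\text{under (E)},\\ (q/d)^{1/(2a)}&\text{under (P)}.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:dep} and~\ref{as:ker} hold, let $n\ge16$, and fix a sufficiently large $K$.
There exist constants $A_0$ and $c_1$ with the following property.
Suppose that $A\ge A_0$, where $A$ may depend on $n$, and that
\begin{equation}\label{eq:spacing}
d^{(j)}>0\quad\text{and}\quad\Delta_j\ge c_1A\,\Lambda_n(d^{(j)})\qquad\text{for all }1\le j\le q .
\end{equation}
Then $\wh q=q$ on an event $\mc E_n$ with $\p(\mc E_n^c)\le C/\log n$ under (E) and $\p(\mc E_n^c)\le C(n^{-1}+A^{-2a-1})$ under (P).
Moreover, for all $j$ and all $r>0$,
\begin{equation}\label{eq:tail}
\p\big(\mc E_n,\ |\wh\theta_j-\theta_j|>r\big)\le C\exp(-c\,r\,d^{(j)})+\frac{C\tau(cr)^2}{d^{(j)}} .
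\end{equation}
In particular, as $n\to\infty$, with $A\to\infty$ arbitrarily slowly under (P), we have $\p(\wh q=q)\to1$,
\begin{equation}\label{eq:rates}
d^{(j)}|\wh\theta_j-\theta_j|=O_P(1)\ \text{ for each }j,\qquad
\max_{1\le j\le q}\frac{|\wh\theta_j-\theta_j|}{R_q(d^{(j)})}=O_P(1).
\end{equation}
\end{theorem}

The case $q=0$ is included.
Since \eqref{eq:spacing} is imposed on each change point separately, large and frequent changes may coexist with small and isolated ones.
The informative lag may differ between change points and may grow with $n$.
The hypotheses of Theorem~3 of \cite{mojo} give $\Delta_j\gg(d^{(j)})^{-2}\log n$ and $\Delta_j\gtrsim(\log n)^{2/\gamma_1}$, so they imply \eqref{eq:spacing} for fixed $A$.

Two different processes can have the same pairwise distributions at every lag.
To cover this case, let $\varphi_s$ and $\Gamma^{(j)}_s$ be the analogues of $\varphi$ and $d^{(j)}_\ell$ for the vector $(X_t,\dots,X_{t+s})$ and the standard Gaussian weight on $\mathbb R^{(s+1)p}$.
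In the direct sum of the corresponding Hilbert spaces, put
\[
Z^+_{t,\ell}=\big(Z_{t,\ell},\,2^{-1}\varphi_0(X_t),\dots,2^{-\ell-1}\varphi_\ell(X_t,\dots,X_{t+\ell}),0,0,\dots\big).
\]

\begin{corollary}\label{cor}
If the procedure is run with $Z^+_{t,\ell}$ in place of $Z_{t,\ell}$, then Theorem~\ref{thm:main} holds with $d^{(j)}$ replaced by $\sup_\ell\{d^{(j)}_\ell+\sum_{s\le\ell}4^{-s-1}\Gamma^{(j)}_s\}$.
This quantity is at least $d^{(j)}$, and it is positive if and only if the processes $\{X^{(j-1)}_t\}$ and $\{X^{(j)}_t\}$ differ in law.
\end{corollary}

\subsection{Minimax lower bounds}

Fix $w$, $\tau$ and $C_X>0$.
Let $\mc P(\Delta,d)$ be the class of models \eqref{eq:model} that satisfy Assumption~\ref{as:dep} and have $\Delta_j\ge\Delta$ and $d^{(j)}\ge d$ for all $j$.
It includes the models with $q=0$.
Let $\Lambda_n^\circ=\Lambda_n$ under (E), and let $\Lambda^\circ_n(d)=d^{-1}\log n+(n/d)^{1/(2a+1)}$ under (P).

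\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:ker}, there exist $c_*,d_*>0$ such that the following hold for all large $n$, all $d\in[1/n,d_*]$ and all integers $\Delta\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta\le\min\{c_*\Lambda_n^\circ(d),n/4\}$, then every estimator $\wh q$ has $\p(\wh q\ne q)\ge1/4$ under some member of $\mc P(\Delta,d)$.
\item Under (P), the same conclusion holds for the union of the classes $\mc P(c_*\Lambda_n(d'),d')$ over $n^{-1/(4a)}\le d'\le d_*$.
\item If $q\ge1$ and $2(q+1)\Delta\le n$, then for any estimators $\wh\theta_1,\dots,\wh\theta_q$ there is a member of $\mc P(\Delta,d)$ with $q$ change points under which
\[
\p\Big(\max_{1\le j\le q}|\wh\theta_j-\theta_j|\ge c_*\min\{R_q(d),\Delta\}\Big)\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

Under (E), the spacing in \eqref{eq:spacing} is thus optimal up to a constant.
The same is true over the smaller dependence class of \cite{mojo}; see Remark~\ref{rem:class}.
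Under (P), $\Lambda_n^\circ(d)$ is the critical spacing when $d$ is known (Remark~\ref{rem:known}), and (ii) shows that the extra logarithm in $\Lambda_n$ is the price of adapting to $d$.
Both rates in \eqref{eq:rates} are optimal by (iii), since $R_q(d)\le C\Delta$ whenever $\Delta\ge\Lambda_n(d)$ and $q\le n/\Delta$.

The cost of the unknown lag is clearest when the spacing is proportional to $n$.
Under (E), the condition $nd\to\infty$ suffices at a known fixed lag, by Theorem~\ref{thm:single}.
At an unknown lag, $nd$ must be of order at least $\log\log n$ under (E), and at least $\log n$ under (P).

\section{Implementation of all-lag NP-MOJO}

\textbf{Computational complexity:} each $\|\bar Z_{i,\ell}-\bar Z_{i',\ell}\|^2$ is a two-sample $V$-statistic requiring $O(b^2)$ evaluations of $h$.
For each lag, Step~1 costs $O(nb)$ at scale $b$, and Step~3 costs $O(G_b^2)$ for each kept pair.
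The kept intervals are disjoint, so the total cost is $O(n^2\max_bL_b)$.

\textbf{Tuning parameters:} the procedure needs an upper bound $\tau$ on the dependence.
The admissible values of $K$ and $A$ depend on the constants in Assumptions~\ref{as:dep} and~\ref{as:ker}, as does the theoretical threshold of \cite{mojo}.
The numerical constants in Section~\ref{sec:proc} were chosen to simplify the proofs.
We do not study data-driven calibration or finite-sample performance.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of main results}

We extend $X_t$ to all $t\in\mathbb Z$ using $g^{(0)}$ and $g^{(q)}$.
A superscript $[m]$ on a statistic means that it is computed from $\{X^{[m]}_t\}$.
Except in Section~\ref{sec:lower}, we write $\tau$ for $\tau^\kappa$.
This changes nothing under (P), and under (E) it changes only $C_F$ and hence the constant $c$ in \eqref{eq:tail}.
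In both cases $\tau$ is decreasing and summable, $\tau(m)\le C/m$, $\tau(L_b)\le Cb^{-1/2}$, and $\psi=-\log\tau$ is concave with $\psi(0)=0$.

At scale $b$, block $i$ is called \emph{$\ell$-atypical} if $\|\bar Z_{i,\ell}-\E\bar Z_{i,\ell}\|>\rho_b$.

\subsection{Proof of Lemma~\ref{lem:lag}}

By stationarity, Assumption~\ref{as:dep} holds for $\{X^{(j)}_t\}$ at all times.
For $\ell\ge L$, the approximations of order $L$ to $X^{(j)}_t$ and $X^{(j)}_{t+\ell}$ are independent, so their joint law does not depend on $\ell$.
Lemma~\ref{lem:basic}\,(ii) then gives $\|\phi^{(j)}_\ell-\phi^{(j)}_L\|\le C\tau(L)$ for all $\ell\ge L$.
The same holds for $j-1$, and the triangle inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:single}}

Put $\delta_j=\phi^{(j)}_\ell-\phi^{(j-1)}_\ell$, $f_k=\sum_{j=1}^q(G-|k-\theta_j|)_+\delta_j$ and $N_k=W_k-f_k$.

\paragraph{Step 1.}
Suppose that both sums in $W_k$ are completed to $G$ terms, and that $Z_{t,\ell}$ is replaced by $\phi^{(j)}_\ell$ for $t$ in segment $j$.
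The result is $f_k$.
This adds $2\ell$ terms and alters the means of at most $\ell$ others, so $\|\E N_k\|\le4\ell$.
Apply Lemma~\ref{lem:max} with $x=2\lambda_n$ to the intervals $(iG,(i+2)G]$, $0\le i\le n/G-1$.
With probability at least $1-e^{-\lambda_n}$ we obtain $\max_k\|N_k\|\le C(\sqrt{G\lambda_n}+\lambda_n^\nu)$.
For large $c_\zeta$, the event
\[
\mc E_{\ell,n}=\big\{\max\nolimits_k\|N_k\|\le(G-\ell)\sqrt\zeta\big\}
\]
therefore has probability tending to one.
On this event, $\|N_k\|\le\epsilon G\|\delta_j\|$ for all $k$ and all $j\in\mc I_\ell$, where $\epsilon=c_\zeta^{-1/2}$.
We take $\epsilon\le\min(\eta,1-\eta)/8$.

\paragraph{Step 2.}
Work on $\mc E_{\ell,n}$ and let $j\in\mc I_\ell$.
For $|k-\theta_j|\le G$ we have $f_k=(G-|k-\theta_j|)\delta_j$.
Within this range, reducing the distance to $\theta_j$ by more than $2\epsilon G$ therefore strictly increases the detector.
Let $\wh\theta_j$ be the leftmost maximiser over the range.
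Then $|\wh\theta_j-\theta_j|\le2\epsilon G$, so the $\eta G$-neighbourhood of $\wh\theta_j$ lies in the range.
Also $T_\ell(G,\wh\theta_j)\ge(1-\epsilon)^2\|\delta_j\|^2>\zeta$.
Hence $\wh\theta_j\in\wh\Theta_\ell$.

Conversely, if $k\in\wh\Theta_\ell$ then $f_k\ne0$, so $|k-\theta_j|<G$ for some $j\in\mc I_\ell$.
If $|k-\theta_j|>\eta G/2$, moving $\lfloor\eta G/2\rfloor>2\epsilon G$ steps towards $\theta_j$ would increase the detector, which is impossible.
Thus $|k-\wh\theta_j|\le\eta G$, and this forces $k=\wh\theta_j$.

\paragraph{Step 3.}
Write $\theta=\theta_j$, $k=\wh\theta_j$, $r=|k-\theta|$ and $d=\|\delta_j\|^2$. On $\mc E_{\ell,n}$,
\begin{align*}
0\le\|W_k\|^2-\|W_\theta\|^2&=\big\langle-r\delta_j+N_k-N_\theta,\ (2G-r)\delta_j+N_k+N_\theta\big\rangle\\
&\le-(1-2\epsilon)rGd+(2+2\epsilon)G\sqrt d\,\|N_k-N_\theta\|,
\end{align*}
so $\|N_k-N_\theta\|\ge r\sqrt d/5$.
Apart from its mean, which has norm at most $8\ell$, $N_k-N_\theta$ is a signed sum of four centred sums of length $r$.
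These start or end at the fixed points $\theta-G$, $\theta-\ell$, $\theta$ and $\theta+G-\ell$.

Put $r_0=c_0(x/d+x^\nu/\sqrt d)$ and $x_i=x+i+2$.
For each $i\ge0$, apply Lemma~\ref{lem:max} with $x_i$ to the intervals of radius $2^{i+1}r_0$ around the four points.
Outside an event of probability at most $4\sum_ie^{-x_i}\le e^{-x}$, the inequality $2^ir_0<r\le2^{i+1}r_0$ implies
\[
\|N_k-N_\theta\|\le C\big(\sqrt{2^ir_0x_i}+x_i^\nu\big)<2^ir_0\sqrt d/5 .
\]
The last step holds for large $c_0$ because $x_i\le(i+3)x$.
This contradicts the lower bound above, so $r\le r_0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Steps~1 and~2 below show that $\wh q=q$.
Step~3 treats large localisation errors and Step~4 treats small ones.
We take $A_0\ge100$, so that $m_b\ge100$ and $A\Lambda_n(1/b)\le G_b\le2A\Lambda_n(1/b)$.

\paragraph{Step 1.}
Let $\mc E_n$ be the event that, for every $b$ and every $\ell\le L_b$, each window in $(0,n]$ contains at most $m_b/50$ blocks that are $\ell$-atypical.
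By Lemma~\ref{lem:count},
\begin{equation}\label{eq:union}
\p(\mc E_n^c)\le C\sum_b\frac n{G_b}(L_b+1)e^{-cm_b}+C\sum_b\frac{nb}{G_b}\tau(cG_b)^2 .
\end{equation}
Under (E), the two sums are at most $C\sum_b(n/b)^{1-cA}(\log n)^{2/\gamma-cA}$ and $Cn^{2-cA^\gamma}$.
Both are at most $C/\log n$ when $A_0$ is large.
Under (P), the first sum is at most $Cn^{2-cA}\le C/n$.
The second has at most $\log_2n$ terms, each bounded by $CnbG_b^{-2a-1}\le CA^{-2a-1}/\log n$.
This gives the stated bounds on $\p(\mc E_n^c)$.

\paragraph{Step 2.}
Work on $\mc E_n$.
Given $b$ and $\ell$, call a block \emph{regular} if it lies within one segment and is not $\ell$-atypical.
Put $\alpha_\ell=\min\{(d^{(j)}_\ell)^{1/2}/\rho_b,20\}$.
Two regular blocks have $D_\ell\le2$ if they lie in the same segment, and $|D_\ell-\alpha_\ell|\le2$ if they lie in segments $j-1$ and $j$.

Say that an interval $(s,e]$ \emph{covers} $\theta$ if $s<\theta<e$.
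If two windows together cover at most one change point, then the proportion of terms of $M_\ell$ that involve an irregular block is at most $2/50+1/m_b\le1/20$.
Since $0\le D_\ell\le20$, we obtain:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item if $J(b,u)$ covers no change point, then $M_\ell(u-1,u+1)\le3$;
\item if $J(b,u)$ covers $\theta_j$ only, then $M_\ell(u-1,u+1)\le\alpha_\ell+3$;
\item if windows $u$ and $u'$ lie in segments $j-1$ and $j$, then $|M_\ell(u,u')-\alpha_\ell|\le3$.
\end{enumerate}

Let $b_j$ be the power of two in $[441K^2/d^{(j)},882K^2/d^{(j)})$, and take $c_1=12\cdot882K^2$.
The function $\Lambda_n$ is decreasing, with $\Lambda_n(d)\ge1/d$ and $\Lambda_n(d/x)\le x\Lambda_n(d)$ for $x\ge1$.
Hence \eqref{eq:spacing} gives $4\le b_j\le n$ and
\begin{equation}\label{eq:short}
G_b\le\Delta_j/6\qquad\text{for all }b\le b_j .
\end{equation}
At scale $b_j$ we have $(d^{(j)})^{1/2}\ge21\rho_{b_j}$.
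For large $K$, the error term in Lemma~\ref{lem:lag} with $L=L_{b_j}$ is at most $\rho_{b_j}$, so $\alpha_\ell=20$ for some $\ell\le L_{b_j}$.
By (c), the pair $(b_j,\lceil\theta_j/G_{b_j}\rceil)$ is flagged.

The interval of this pair covers $\theta_j$, and it meets the interval of some kept pair $(b,u)$ with $b\le b_j$, possibly itself.
Both intervals have length at most $\Delta_j/2$, so $J(b,u)$ covers no change point other than $\theta_j$.
By (a), it covers $\theta_j$.
The kept intervals are disjoint and each covers a change point, so $\wh q=q$.
The estimator obtained from $(b,u)$ is at distance less than $\Delta_j/2$ from $\theta_j$, so it is $\wh\theta_j$.

We record three properties of this kept pair.
First, (b) gives $\alpha_\ell>13$ for some $\ell\le L_b$, so $169K^2/d^{(j)}<b\le b_j$.
Thus $(b,u)$ belongs to a non-random set of at most nine pairs, all with $b\asymp1/d^{(j)}$.
Second, by \eqref{eq:short}, windows $u-3$ and $u+3$ lie in segments $j-1$ and $j$.
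By (c), $\sum_\ell\omega_\ell\ge1$, and $\omega_\ell>0$ implies $\alpha_\ell>6$.
Third, if $\omega_\ell>0$, then a regular block in $J(b,u)$ has average distance at most $3$ to the outer window in its own segment, and at least $\alpha_\ell-3>3$ to the other.
Its label is therefore $1$ in segment $j-1$ and $-1$ in segment $j$.

\paragraph{Step 3.}
Fix one of the nine pairs $(b,u)$, and let $\mc E'$ be the event that $\mc E_n$ occurs and this pair is kept.
Put $i_0=\lfloor\theta_j/b\rfloor$ and $\wh k=|\wh\imath-i_0|$, so that $|\wh\theta_j-\theta_j|\le(\wh k+1)b$ on $\mc E'$.
To prove \eqref{eq:tail}, it suffices to show that
\begin{equation}\label{eq:goal}
\p(\mc E',\ \wh k\ge k_0)\le Ce^{-ck_0}+Cb\,\tau(ck_0b)^2\qquad\text{for all integers }k_0\ge8 .
\end{equation}
Indeed, we may take $k_0=\lfloor r/b\rfloor$, and \eqref{eq:tail} is trivial for $r<8b$ when $C$ is large.

Let $N^+_\ell(k)$ and $N^-_\ell(k)$ count the $\ell$-atypical blocks among $i_0+1,\dots,i_0+k$ and among $i_0-k+1,\dots,i_0$, respectively.
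Suppose that $\mc E'$ occurs and $\wh\imath=i_0\pm k$ with $k\ge8$.
Comparing the maximised criterion at $\wh\imath$ and at $i_0$ shows that, on weighted average over the lags, at least half of the $k$ intervening blocks have label $\pm1$.
For lags with positive weight, such blocks are irregular by Step~2.
Only block $i_0+1$ can straddle $\theta_j$. Hence
\begin{equation}\label{eq:vote}
\sum_\ell\omega_\ell N^\pm_\ell(k)\ge\Big(\frac k2-1\Big)\sum_\ell\omega_\ell\ge\frac{3k}8\sum_\ell\omega_\ell .
\end{equation}
In particular, $\max_\ell N^\pm_\ell(k')>k'/50$ for the power of two $k'\in[k,2k)$.
Summing the bound of Lemma~\ref{lem:count} over the powers of two $k'\ge k_0$ gives
\[
\p(\mc E',\ \wh k\ge k_0)\le Cb\,e^{-ck_0}+Cb\,\tau(ck_0b)^2 .
\]
This proves \eqref{eq:goal} for $k_0\ge k_1=\lceil C_1\log b\rceil$, where $C_1\ge8$ is a large constant.

\paragraph{Step 4.}
Now let $8\le k_0<k_1$.
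Put $\wt\omega_\ell=\omega_\ell^{[b]}$.
Define $\wt N^\pm_\ell(k)$ like $N^\pm_\ell(k)$, but counting the blocks with $\|\bar Z^{[b]}_{i,\ell}-\E\bar Z_{i,\ell}\|>\rho_b/2$.
With $e_i(\cdot)$ as in Lemma~\ref{lem:basic}, let
\[
\mc A=\Big\{\sum_{\ell\le L_b}|\omega_\ell-\wt\omega_\ell|\le\frac1{10},\ \ \max_{|i-i_0|\le k_1}e_i(b)\le\frac{\rho_b}2\Big\}.
\]
Clipping and taking positive parts are $1$-Lipschitz operations.
Hence $|\omega_\ell-\wt\omega_\ell|\le(m_b\rho_b)^{-1}\sum_ie_i(b)$, where the sum runs over the $2m_b$ blocks of windows $u\pm3$.
Markov's inequality for second moments gives
\[
\p(\mc A^c)\le C\{(L_b+1)^2+k_1\}\,b\,\tau(b)^2\le Cb^2\tau(b)^2\le Cb^{-c},
\]
where the last step uses $a>1$ under (P).

Let $F_\ell$ be the event that $\wt N^\pm_\ell(k)>k/8$ for some sign and some $k\ge k_0$ for which the $k$ blocks lie in $J(b,u)$.
By Lemma~\ref{lem:basic}, each block is counted with probability at most $C/K^2\le1/32$.
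Blocks whose indices have the same parity are counted independently.
Hoeffding's inequality for each parity, summed over $k\ge k_0$, gives $\p(F_\ell)\le Ce^{-ck_0}$.

Suppose that $\mc E'\cap\mc A$ occurs and $k_0\le\wh k<k_1$.
For the sign in \eqref{eq:vote}, we have $N^\pm_\ell(\wh k)\le\wt N^\pm_\ell(\wh k)\le\wh k(\mathbb I_{F_\ell}+1/8)$.
Thus \eqref{eq:vote} gives $\sum_\ell\omega_\ell\mathbb I_{F_\ell}\ge\frac14\sum_\ell\omega_\ell$.
Since $\sum_\ell\omega_\ell\ge1$, the definition of $\mc A$ yields
\begin{equation}\label{eq:ratio}
\sum_\ell\wt\omega_\ell\mathbb I_{F_\ell}\ge\frac3{20}\sum_\ell\omega_\ell\ge\frac18\sum_\ell\wt\omega_\ell>0 .
\end{equation}
The weights $\wt\omega_\ell$ depend only on the innovations in windows $u\pm3$ and in the block preceding each of them.
The events $F_\ell$ depend only on the innovations in $J(b,u)$ and in the block preceding it.
These two sets of innovations are disjoint.
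Conditioning on the weights and applying Markov's inequality, we find that $\sum_\ell\wt\omega_\ell\mathbb I_{F_\ell}\ge\frac18\sum_\ell\wt\omega_\ell>0$ has probability at most $8\max_\ell\p(F_\ell)$.
Together with \eqref{eq:goal} at $k_1$, this gives
\[
\p(\mc E',\ \wh k\ge k_0)\le Ce^{-ck_0}+Cb^{-c}.
\]
Since $k_0<C_1\log b$, the last term is also at most $Ce^{-ck_0}$.
This proves \eqref{eq:goal}, and hence \eqref{eq:tail}.

Finally, take $r=yR_q(d^{(j)})$ with $y\ge1$.
Under (P), the right side of \eqref{eq:tail} is at most $C(1+q)^{-cy}+Cy^{-2a}/q$.
Under (E), we have $\tau(cr)/d^{(j)}\le C$, and the right side is at most $C(1+q)^{-cy^\gamma}$.
A union bound over $j$ gives the second claim in \eqref{eq:rates}.
The first follows from the same calculation with $R_1(d^{(j)})\le C/d^{(j)}$ in place of $R_q(d^{(j)})$.\qed

\begin{remark}\label{rem:known}
Suppose that (P) holds and that a lower bound $d$ on all $d^{(j)}$ is known.
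Use only the scales $b\le\bar b=882K^2/d$, with $m_b=\lceil A\Lambda_n^\circ(1/\bar b)/b\rceil$.
The second sum in \eqref{eq:union} is then at most $CA^{-2a-1}\sum_bb/\bar b\le CA^{-2a-1}$, and \eqref{eq:short} holds when $\Delta_j\ge c_1A\Lambda^\circ_n(d)$.
The rest of the proof is unchanged, so the conclusions of Theorem~\ref{thm:main} hold under this spacing condition.
\end{remark}

\subsection{Proof of Corollary~\ref{cor}}

For the Gaussian weight, $\|\varphi_s(x)-\varphi_s(y)\|\le\min(2,\|x-y\|)\le2\sum_{r=0}^s\|x_r-y_r\|^\kappa$.
Hence $Z^+_{t,\ell}$ satisfies \eqref{eq:lip}, and Lemmas~\ref{lem:basic} and~\ref{lem:count} hold for it.
The components involving $\varphi_s$ with $s>L$ have total norm at most $2^{-L}$.
Lemma~\ref{lem:lag} therefore holds with the additional error term $C2^{-L}$, which is at most $Cb^{-1/2}$ at $L=L_b$.
The proof of Theorem~\ref{thm:main} uses only these lemmas and the fact that each feature is a bounded function of $X_t,\dots,X_{t+\ell}$, so it applies unchanged.
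The last assertion holds because all $\Gamma^{(j)}_s$ vanish exactly when all finite-dimensional distributions agree.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We use the standard second moment method; see \cite{arias} for its use in detecting correlation on an unknown interval.
If a mixture $\bar P$ of alternatives satisfies $\chi^2(\bar P,P_0)\le1$, then its total variation distance from $P_0$ is at most $1/2$.
Every test then errs with probability at least $1/4$ under $P_0$ or under one of the alternatives.

All processes below are real-valued, and the other $p-1$ coordinates are set to zero.
Discrepancies are bounded from below by restricting \eqref{eq:d} to the set where $z_1,z_{p+1}\in[1/2,1]$, which has positive $w$-measure.
We choose a large constant $C_2$, then a small $d_*$, and then a small $c_*$.
Each of $\Lambda^\circ_n$ and $R_q$ is a sum of two terms, and it suffices to treat the terms separately.
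Put $\sigma=C_X$.

\paragraph{Step 1: the first term in (i).}
Write this term as $\lambda/d$, and suppose that $\Delta\le2c_*\lambda/d$.
Put $\varrho=(C_2d)^{1/2}\le1/4$, and let $\beta\le2\varrho$ solve $\beta/(1+\beta^2)=\varrho$.
Let $L$ be the largest integer with $\tau(L)\ge2\varrho$, and let $N=\lfloor n/\Delta\rfloor-2\ge n/(4\Delta)$.
For small $d_*$ we have $L\ge4$, and also $L^{\varrho^2}\le6/5$ because $L\le C/\varrho$.

Under $P_0$, the data are i.i.d.\ $\mc N(0,\sigma^2)$.
For $1\le i\le N$ and $1\le\ell\le L$, the alternative $P_{i,\ell}$ replaces the data on $(i\Delta,(i+1)\Delta]$ by
\[
X_t=\sigma(\xi_t+\beta\xi_{t-\ell})/\sqrt{1+\beta^2},
\]
where $\{\xi_t\}$ is an independent sequence of i.i.d.\ standard Gaussian variables.
The error $\|X_t-X_t^{[m]}\|_2$ equals $\sigma$ for $m=0$, is at most $\sigma\beta\le C_X\tau(m)$ for $1\le m\le\ell$, and vanishes for $m>\ell$.
At lag $\ell$, the characteristic functions differ in modulus by
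\[
\exp\{-\sigma^2(z_1^2+z_{p+1}^2)/2\}\,\big|\exp(-\sigma^2\varrho z_1z_{p+1})-1\big|,
\]
so both discrepancies are at least $c\varrho^2\ge d$.
Hence $P_{i,\ell}\in\mc P(\Delta,d)$.

Let $f_{i,\ell}=dP_{i,\ell}/dP_0$, and let $S_\ell$ be the $\Delta\times\Delta$ matrix with entries $\mathbb I\{|s-t|=\ell\}$.
Likelihood ratios with different $i$ are independent under $P_0$.
For equal $i$, Gaussian integration gives
\[
\log\E_0(f_{i,\ell}f_{i,\ell'})=-\frac12\log\det(I-\varrho^2S_\ell S_{\ell'})
=\sum_{k\ge1}\frac{\varrho^{2k}}{2k}\operatorname{tr}\{(S_\ell S_{\ell'})^k\}.
\]
The $k$-th trace is at most $4^k\Delta$ in modulus, and the first trace vanishes when $\ell\ne\ell'$.
The sum is therefore at most $3\Delta\varrho^2$, and at most $6\Delta\varrho^4$ when $\ell\ne\ell'$.
If $3\Delta\varrho^2\le\frac12\log(NL)$, the uniform mixture satisfies
\[
\chi^2(\bar P,P_0)\le\frac{e^{3\Delta\varrho^2}}{NL}+\frac{e^{6\Delta\varrho^4}-1}N
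\le\frac1{\sqrt{NL}}+\frac{\frac65\sqrt N-1}{N}\le1 .
\]

Since $3\Delta\varrho^2\le6c_*C_2\lambda$, it remains to show that $\log(NL)\ge c\lambda$, with $c$ not depending on $c_*\le1/2$.
We have $NL\ge ndL/(4\lambda)$, and $\lambda\to\infty$ uniformly in $d$.
It is therefore enough to show that $\log(ndL)\ge c\lambda$.
Under (P), $L\ge cd^{-1/(2a)}$ and $d\ge1/n$, so $ndL\ge cn^{1/(2a)}$.
Under (E), if $d\ge n^{-1/2}$ then $ndL\ge\sqrt n$ and $\lambda\le3\log n$.
If instead $d<n^{-1/2}$, then $L\ge c(\log n)^{1/2}$, so $\log(ndL)\ge\log(nd)+\frac12\log\log n-C\ge\lambda/3$ for large $n$.

\paragraph{Step 2: stationary processes with rare episodes.}
Take lengths $r_s\in\mathbb N$ and sizes $d_s\le d_*$ for $1\le s\le S$.
Let $I_{s,t}$ be i.i.d.\ Bernoulli$(\pi)$ variables, where $\pi\sum_sr_s\le1/4$. Put
\[
\mu_s=(C_2d_s)^{1/2},\qquad Q_{s,t}=\max(I_{s,t-r_s+1},\dots,I_{s,t}),\qquad X_t=\sum_{s=1}^S\mu_sQ_{s,t}.
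\]
We call this the base process, and obtain \emph{regime $s$} from it by replacing $Q_{s,t}$ with $1$.
The summands are independent, so all of these processes satisfy
\begin{equation}\label{eq:episode}
\|X_t-X_t^{[m]}\|_2^2\le C_2\,\pi\sum_{s:\,r_s>m}d_sr_s .
\end{equation}
At lag zero, the characteristic functions of regime $s$ and of the base process differ by
\[
\p(Q_{s,t}=0)\,(e^{\mathrm i\mu_sy}-1)\,\E\exp\Big(\mathrm iy\sum_{s'\ne s}\mu_{s'}Q_{s',t}\Big),\qquad y=z_1+z_{p+1}.
\]
The first and third factors have modulus at least $1/2$, so the discrepancy is at least $c\mu_s^2\ge d_s$.

Conditioning the base process on $I_{s,i+1}=1$ produces exactly the model that follows regime $s$ on $(i,i+r_s]$ and the base process elsewhere.
Consider the uniform mixture of $N$ distinct conditionings of this kind.
As a law for the innovations, its likelihood ratio is the average of $N$ independent variables $I_{s,i+1}/\pi$.
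Passing to the observations cannot increase the divergence, so
\begin{equation}\label{eq:chi}
\chi^2(\bar P,P_0)\le1/(N\pi).
\end{equation}

\paragraph{Step 3: the second term in (i), and (ii).}
Let $P_0$ be the base process with $\pi=2/(nS)$.
In both cases below, $\bar r=\max_sr_s=o(n)$, so $\pi\sum_sr_s\le1/4$ for large $n$.
We mix over all $s$ and all $\bar r\le i\le n-2\bar r$.
Then $N\ge nS/2$, and \eqref{eq:chi} is at most $1$.
The alternative indexed by $(s,i)$ has two change points, with spacing $r_s$ and size at least $d_s$.
It remains to check Assumption~\ref{as:dep}.

For (i), take $S=1$, $r_1=\Delta$ and $d_1=d$.
By \eqref{eq:episode}, we need $2C_2d\Delta/n\le C_X^2\tau(\Delta-1)^2$.
For small $c_*$, this holds when $\Delta\le2c_*(\log n)^{1/\gamma}$ under (E), and when $\Delta\le2c_*(n/d)^{1/(2a+1)}$ under (P).

For (ii), take $d_s=2^{-s}d_*$ for all $s\ge1$ with $d_s\ge n^{-1/(4a)}$, so that $S\ge c\log n$.
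In this range the second term of $\Lambda_n$ dominates the first for large $n$.
Hence $r_s=\lceil2c_*(d_s^{-1}n\log n)^{1/(2a+1)}\rceil$ is at least $c_*\Lambda_n(d_s)$.
We have $\pi d_sr_s\le Cc_*^{2a+1}r_s^{-2a}$, and $r_s$ grows geometrically in $s$.
The right side of \eqref{eq:episode} is therefore at most $Cc_*^{2a+1}(1+m)^{-2a}$, which is at most $C_X^2\tau(m)^2$ for small $c_*$.

\paragraph{Step 4: proof of (iii).}
Under $P_0$, let $\theta_j=2j\Delta$.
Each alternative will move one change point to the right by between $r$ and $\Delta$ steps, which keeps all spacings at least $\Delta$.
Consider the test that accepts $P_0$ when $\max_j|\wh\theta_j-2j\Delta|<r/2$.
It can err only if the maximal estimation error is at least $r/2$.
It therefore suffices to construct mixtures with $\chi^2\le1$.

For the first term of $R_q$, take independent Gaussian data with variance $\sigma^2$ and with means alternating between $0$ and $\mu=(C_2d)^{1/2}$.
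The discrepancy at lag zero is at least $c\mu^2\ge d$.
Let $r=\min\{\Delta,\lfloor\sigma^2\mu^{-2}\log(1+q)\rfloor\}$, which is at least $1$ for small $d_*$.
Move a uniformly chosen change point by $r$.
The $q$ likelihood ratios are independent under $P_0$, so $\chi^2=(e^{r\mu^2/\sigma^2}-1)/q\le1$.

Now let $R'$ be the second term of $R_q(d)$, and put $r=\lfloor c'\min(R',\Delta)\rfloor$ for a small constant $c'\le1/2$.
If $r=0$, the previous construction already gives the claim.
It also does so if $q<16$, since then $R'\le C/d$.
Otherwise, use Step~2 with $S=1$, $r_1=2r$, $d_1=d$, $N=r\lceil q/2\rceil$ and $\pi=1/N$, so that $\pi r_1\le4/q\le1/4$.
Under $P_0$, let the even segments equal the constant $\mu_1$, and let the odd segments follow the base process.
For odd $j$ and $r<v\le2r$, conditioning on $I_{1,\theta_j+v-2r+1}=1$ gives exactly the model in which $\theta_j$ is moved to $\theta_j+v$.
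There are $N$ such conditionings, so $\chi^2\le1$ as in \eqref{eq:chi}.
By \eqref{eq:episode}, Assumption~\ref{as:dep} holds if $4C_2d/q\le C_X^2\tau(2r-1)^2$.
This is true under both (E) and (P) when $c'$ and $d_*$ are small.\qed

\begin{remark}\label{rem:class}
Parts (i) and (iii) also hold over the class of \cite{mojo} described in Remark~\ref{rem:compare}.
In Step~1, the only non-zero dependence measures are $\vartheta_0\le\sqrt2\sigma$ and $\vartheta_\ell\le\sqrt2\sigma\beta$.
It suffices to take $\sigma=C_X/3$ and to define $L$ with the exponent $\gamma_1$, which preserves $L\ge c(\log n)^{1/2}$ for $d<n^{-1/2}$.
The episodes are needed only when $\gamma_1<1$, since otherwise the first terms of $\Lambda_n$ and $R_q$ dominate.
They satisfy $\sum_{s\ge m}\vartheta_s\le\mu_1r_1\sqrt{2\pi}\,\mathbb I\{m<r_1\}$.
In Steps~3 and~4, this is at most $C_X\exp(-C_Fm^{\gamma_1})$ when $c_*$, $c'$ and $d_*$ are small.
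\end{remark}

\section{Supporting lemmas}

\subsection{For Theorems~\ref{thm:single} and~\ref{thm:main}}

Assumption~\ref{as:ker} gives $\|\varphi(x)-\varphi(y)\|^2=2\{1-h(x,y)\}\le2C_h\|x-y\|^{2\kappa}$.
Thus, if $Z'_{t,\ell}$ is computed from another sequence $\{X'_t\}$, then
\begin{equation}\label{eq:lip}
\|Z_{t,\ell}-Z'_{t,\ell}\|\le\sum_{r=0}^\ell v_{r,\ell}\|X_{t+r}-X'_{t+r}\|^\kappa,\qquad v_{r,\ell}\ge0,\quad\sum_{r=0}^\ell v_{r,\ell}\le C .
\end{equation}

\begin{lemma}\label{lem:basic}
The following hold with constants that do not depend on $\ell$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\E\|\sum_{t\in I}(Z_{t,\ell}-\E Z_{t,\ell})\|^2\le C|I|$ for every interval $I$.
\item $\|Z_{t,\ell}-Z^{[m]}_{t,\ell}\|_2\le C\tau(m)$.
Moreover, $e_i(m)=\max_{\ell\le L_b}\|\bar Z_{i,\ell}-\bar Z^{[m]}_{i,\ell}\|$ satisfies $\|e_i(m)\|_2\le C\tau(m)$.
\end{enumerate}
\end{lemma}

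\begin{proof}
For (i), we use the projections $\Pi_s=\E(\cdot\mid\vep_{s'},s'\le s)-\E(\cdot\mid\vep_{s'},s'<s)$, as in \cite{wu}.
For $s\le t$, resampling $\vep_s$ leaves $X_t^{[t-s]}$ unchanged, so it moves $X_t$ by at most $2\|X_t-X_t^{[t-s]}\|_2$ in $L_2$.
By \eqref{eq:lip} and Jensen's inequality, $\|\Pi_sZ_{t,\ell}\|_2\le\beta_{t-s}$, where
\[
\beta_i=C\sum_rv_{r,\ell}\,\tau(i+r)\,\mathbb I\{i+r\ge0\},\qquad\sum_{i\in\mathbb Z}\beta_i\le C .
\]
By orthogonality of the projections, the variance is at most $\sum_s(\sum_{t\in I}\beta_{t-s})^2\le C|I|$.

The first claim in (ii) follows from \eqref{eq:lip} and Jensen's inequality.
Since $L_b\le b/2$, \eqref{eq:lip} also gives $e_i(m)\le Cb^{-1}\sum_t\|X_t-X_t^{[m]}\|^\kappa$, where $t$ runs over block $i$.
This proves the second claim.
\end{proof}

\subsection{For Theorem~\ref{thm:single}}

We use the following case of Theorem~3.1 of \cite{pinelis}.
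If $U_1,\dots,U_M$ are independent, centred and bounded random elements of a separable Hilbert space, then for all $\lambda,y>0$,
\begin{equation}\label{eq:pinelis}
\p\Big(\max_{k\le M}\Big\|\sum_{t\le k}U_t\Big\|\ge y\Big)\le2\exp\Big\{-\lambda y+\sum_{t\le M}\E\big(e^{\lambda\|U_t\|}-1-\lambda\|U_t\|\big)\Big\}.
\end{equation}

\begin{lemma}\label{lem:max}
Let (E) hold, and fix $\ell\ge0$ and $\nu>1$ with $\nu\ge1/\gamma$.
Take any interval of $M$ integers and any $x\ge1$.
With probability at least $1-e^{-x}$, every subinterval $I$ satisfies $\|\sum_{t\in I}(Z_{t,\ell}-\E Z_{t,\ell})\|\le C(\sqrt{Mx}+x^\nu)$.
\end{lemma}

\begin{proof}
It suffices to bound the partial sums that start at the left end of the interval.
Let $\xi_t$ and $\xi_{t,s}$ be the centred versions of $Z_{t,\ell}$ and $Z^{[2^s]}_{t,\ell}$.
Put $U_{t,0}=\xi_{t,0}$ and $U_{t,s}=\xi_{t,s}-\xi_{t,s-1}$ for $s\ge1$.
Then $\|U_{t,s}\|\le4$, and Lemma~\ref{lem:basic} gives $\E\|U_{t,s}\|^2\le Ce^{-8\lambda_s}$ with $\lambda_s=C_F2^{s/\nu}/8$.

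Within each residue class of $t$ modulo $2^s+\ell$, the $U_{t,s}$ are independent.
For $\lambda\le\lambda_s$, the sum in the exponent of \eqref{eq:pinelis} is at most $\lambda^2V_s$, where $V_s=CMe^{-4\lambda_s}$.
Put $x_s=x+2s+C'$ and take $\lambda=\min(\sqrt{x_s/V_s},\lambda_s)$.
The partial sums over one class are then bounded by $2\sqrt{V_sx_s}+x_s/\lambda_s$, except with probability $2e^{-x_s}$.
For large $C'$, these probabilities sum over all classes and all $s$ to at most $e^{-x}/2$.

Let $S$ be the least integer with $2^{S/\nu}\ge C''(x+\log M)$.
For large $C''$, Markov's inequality gives $\sum_t\|\xi_t-\xi_{t,S}\|\le1$, except with probability $e^{-x}/2$.
Outside the two exceptional events, every partial sum of the $\xi_t$ has norm at most
\[
1+\sum_{s=0}^S(2^s+\ell)\big(2\sqrt{V_sx_s}+x_s/\lambda_s\big)\le C\sqrt{Mx}+C2^S .
\]
Here we used $\nu>1$ and $x_s\le C2^{S/\nu}$ for $s\le S$.
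Finally, $2^S\le C(x+\log M)^\nu\le C(x^\nu+\sqrt M)$.
\end{proof}

\subsection{For Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:count}
Let $K$ be sufficiently large.
Take any $k$ consecutive blocks at scale $b$, and let $N_\ell$ be the number of them that are $\ell$-atypical. Then
\[
\p\Big(\max_{\ell\le L_b}N_\ell>k/50\Big)\le C(L_b+1)e^{-ck}+Cb\,\tau(ckb)^2 .
\]
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $K$.
We may assume that $k\ge9600$, since the bound is otherwise trivial for large $C$.
Let $S\ge1$ be the largest integer with $2^S\le k/4800$.
For a given lag $\ell$, put
\[
U_{i,0}=\bar Z^{[b]}_{i,\ell}-\E\bar Z_{i,\ell},\qquad
U_{i,s}=\bar Z^{[2^sb]}_{i,\ell}-\bar Z^{[2^{s-1}b]}_{i,\ell}\quad(1\le s\le S),
\]
and let $\Omega_{i,s}$ be the event that $\|U_{i,s}\|>\rho_b/\{4(s+1)^2\}$.
These thresholds sum to less than $\rho_b/2$.
Hence, if block $i$ is $\ell$-atypical, then either $e_i(2^Sb)>\rho_b/2$ or some $\Omega_{i,s}$ occurs.

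The first possibility does not depend on $\ell$.
By Markov's inequality and Lemma~\ref{lem:basic}, it holds for more than $k/100$ blocks with probability at most $Cb\,\tau(2^Sb)^2$.
We show that, for each $\ell$, the second possibility holds for more than $k/100$ blocks with probability at most
\begin{equation}\label{eq:near}
e^{-k/1200}+\tau(2^{S-1}b)^2 .
\end{equation}
The lemma then follows from a union bound over the $L_b+1\le b$ lags.

By Lemma~\ref{lem:basic}, $\p(\Omega_{i,s})\le p_s$, where
\[
p_0=C/K^2,\qquad p_s=CK^{-2}(s+1)^4\,b\,\tau(2^{s-1}b)^2\quad(s\ge1).
\]
The event $\Omega_{i,s}$ depends only on the innovations in the blocks indexed by $\{i-2^s,\dots,i\}$.
Call a family of pairs $(i,s)$ \emph{separated} if these index sets are pairwise disjoint.
The events of a separated family are independent.
Let $V$ be the largest value of $\sum_{(i,s)\in F}2^s$ over the separated families $F$ whose events all occur.

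Suppose that the second possibility holds for more than $k/100$ blocks.
The index sets of the events that occur then cover more than $k/100$ integers.
As in Vitali's covering lemma, select from these sets in decreasing order of size, skipping any set that meets one already selected.
Each skipped set lies in the threefold enlargement of a selected one.
The selected family thus has $\sum(2^s+1)\ge k/300$, and so $V\ge k/600$.

For $\lambda>0$, expanding the product over a family that attains $V$ gives
\[
e^{\lambda V}\le\sum_{F\text{ separated}}\ \prod_{(i,s)\in F}(e^{\lambda2^s}-1)\,\mathbb I_{\Omega_{i,s}} .
\]
Take expectations, use independence within each family, and then drop the restriction to separated families. This yields
\begin{equation}\label{eq:mgf}
\E e^{\lambda V}\le\prod_{i,s}\{1+p_s(e^{\lambda2^s}-1)\}\le\exp\Big(\lambda k\sum_{s=0}^Sp_s2^se^{\lambda2^s}\Big).
\end{equation}
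Choose $\lambda=\min\{1,\psi(2^{S-1}b)/2^{S+1}\}$.
Since $\psi(m)/m$ is non-increasing, $e^{\lambda2^s}\le\tau(2^{s-1}b)^{-1/2}$ for $1\le s\le S$.
Using $\tau(m)\le C/m$, the sum in \eqref{eq:mgf} is at most
\[
\frac C{K^2}\Big\{1+\sum_{s\ge1}(s+1)^4\,2^sb\,\tau(2^{s-1}b)^{3/2}\Big\}\le\frac C{K^2}\le\frac1{1200}
\]
for large $K$.
Hence $\p(V\ge k/600)\le\exp(-\lambda k/1200)$.
Finally, $\lambda k\ge\min\{k,\,2400\,\psi(2^{S-1}b)\}$ by the choice of $S$, which gives \eqref{eq:near}.
\end{proof}

\end{document}
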